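# Recursive kernel density estimation under summable strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recursive and non-recursive kernel estimators of the marginal density of a strongly mixing time series in $\mathbb R^d$. The usual central limit theorems require bounded joint densities and mixing coefficients that decay faster than $k^{-2}$. We prove that, at almost every point, neither requirement is needed. If the coefficients are summable and the sample has no ties, then at almost every point the estimators are asymptotically normal with the variance of the independent case. The recursive estimators also satisfy an almost sure invariance principle and the law of the iterated logarithm. No non-summable rate guarantees these conclusions. When the joint densities are bounded, we show that $\sum_k k^{1-s/d}\alpha(k)<\infty$ is the exact rate condition for the exceptional set to have zero $s$-dimensional Hausdorff measure, $0<s\le d$.

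**Keywords:** asymptotic normality; Grothendieck's theorem; Hausdorff measure; law of the iterated logarithm; recursive kernel estimators; strong mixing.

## 1 Introduction

The kernel estimator of Rosenblatt [24] and Parzen [18] relies on the observations that fall close to the point of interest. In a time series these observations are usually far apart in time, so one expects the estimator to behave as if the data were independent. This matters particularly for data streams. A recursive estimator is updated without storing the past, and if dependence does not affect its limit law, its confidence intervals need no stored data either. The basic question is how much dependence this principle tolerates.

Recursive estimators go back to Wolverton and Wagner [28], and a general class was introduced by Hall and Patil [13]. Under strong mixing, asymptotic normality of the classical estimator was proved in [23], [5], [15], [6] and [11]. Recursive estimators were studied in [17], [2] and by Aboubacar and El Machkouri [1]. The theorem of [1] assumes a uniform bound on the joint densities, together with $\sum_k k^{1/\theta}\alpha(k)<\infty$ and $nh_n^{d(1+\theta)}\to\infty$ for some $\theta\in(0,1]$. To our knowledge, all results of this kind for the usual bandwidths impose boundedness or continuity of joint densities and, on the polynomial scale, a decay faster than $k^{-2}$. See [16] for a discussion of the joint density assumption. Laws of the iterated logarithm are known for independent data [27], [12] and under predictive dependence conditions [14].

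For ordinary averages of bounded variables, the right condition is $\sum_k\alpha(k)<\infty$, both for the central limit theorem and for the law of the iterated logarithm [10], [20]. This condition is also known to give the correct order for the *integrated* variance of a kernel estimator [22, Chapter 1].

We show that it governs the pointwise limit theory as well. First, it implies asymptotic normality at almost every point, with no joint densities and no regularity of the marginal density. Second, it implies that the whole trajectory of a recursive estimator is approximated by a Brownian motion. Third, under the classical assumptions on the densities, we measure the exceptional set. If $\alpha(k)=O(k^{-a})$ with $1<a<2$, its Hausdorff dimension is at most $d(2-a)$, and this value is attained. The classical exponent $2$ is thus the one at which the exceptional set shrinks to dimension zero. Finally, we prove converses for arbitrary monotone rates.

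The main tool is a weighted covariance inequality (Lemma 1). For absolutely regular variables such an inequality is due to Delyon [8], and Viennet [26] applied it to density estimation. We obtain it under strong mixing from Grothendieck's factorization theorem. Grothendieck's inequality already underlies the covariance inequality for Hilbert space valued mixing variables; see [7].

Section 2 contains the model and the results, and Section 3 describes the processes used for the converses. Lemmas are collected in Section 4 and the theorems are proved in Section 5.

## 2 Asymptotic results

### 2.1 Presentation of the model

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ whose marginal law $\mu$ has a density $f$. For two $\sigma$-algebras, put
$$\alpha(\mathcal U,\mathcal V)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal U,\ B\in\mathcal V\}.$$
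With $\mathcal F_0=\sigma(X_i:i\le0)$, define for $k\ge0$
$$\alpha(k)=\alpha(\mathcal F_0,\sigma(X_i:i\ge k)),\qquad \alpha_1(k)=\alpha(\mathcal F_0,\sigma(X_k))\le\alpha(k).$$
The first is the usual strong mixing coefficient. The second is the one used in [1].

Given a kernel $K$, positive bandwidths $h_n$ and positive weights $w_n$, the Parzen–Rosenblatt and Hall–Patil estimators are
$$f_n^{PR}(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad f_n^{HP}(x)=\frac1{\sum_{i=1}^nw_i}\sum_{i=1}^n\frac{w_i}{h_i^d}K\Big(\frac{x-X_i}{h_i}\Big).$$
For the recursive estimator we write
$$c_i=\frac{w_i}{h_i^d},\qquad t_n=\sum_{i=1}^nc_i^2h_i^d,\qquad S_n(x)=\Big(\sum_{i=1}^nw_i\Big)\big(f_n^{HP}(x)-\mathbb Ef_n^{HP}(x)\big).$$

### 2.2 Assumptions and theoretical results

We use the following assumptions.

**(H1)** $K$ is Borel and integrable, $\int K=1$, and $\sup_u(1+\|u\|)^d|K(u)|<\infty$.

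**(H2)** (i) $h_n\to0$ and $nh_n^d\to\infty$. (ii) The sequences $(h_n^d)$ and $(w_n)$ are regularly varying with indices $-\gamma$ and $-\nu$, where $2\nu<1+\gamma$.

**(H3)** $\mathbb P(X_0=X_k)=0$ for every $k\ge1$.

**(H4)** $f$ is continuous, each pair $(X_0,X_k)$ with $k\ge1$ has a density $f_{0,k}$, and $\sup_{k,x,y}|f_{0,k}(x,y)-f(x)f(y)|<\infty$.

Assumptions (H1) and (H2) cover the kernels, bandwidths and weights of [1]. Assumption (H4) is the classical one, and we impose it only in Theorem 3. Assumption (H3) is much weaker and allows singular joint laws, such as those of overlapping vectors of lagged values. It cannot be dropped: for the chain that stays in place with probability $1/2$ and is otherwise redrawn from $\mu$, the limiting variance of $f_n^{PR}$ is tripled.

Put
$$\kappa_x^2=f(x)\int K^2,\qquad \sigma_x^2=\frac{(1-\nu)^2}{1+\gamma-2\nu}\,\kappa_x^2 .$$
Under (H2) we have $0\le\gamma\le1$ and $\nu<1$, and Karamata's theorem [4] gives
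$$\sum_{i=1}^nw_i\sim\frac{nw_n}{1-\nu},\qquad t_n\sim\frac{nh_n^d\,c_n^2}{1+\gamma-2\nu}.\tag{2.1}$$

**Theorem 1.** *Assume (H3) and $\sum_k\alpha_1(k)<\infty$. There is a Lebesgue null set $E$, not depending on the kernel, the bandwidths or the weights, such that the following holds for every $x\notin E$ with $f(x)>0$. Under (H1) and (H2)(i),*
$$\sqrt{nh_n^d}\,\big(f_n^{PR}(x)-\mathbb Ef_n^{PR}(x)\big)\xrightarrow{Law}\mathcal N(0,\kappa_x^2),\tag{2.2}$$
*and under (H1) and (H2),*
$$\sqrt{nh_n^d}\,\big(f_n^{HP}(x)-\mathbb Ef_n^{HP}(x)\big)\xrightarrow{Law}\mathcal N(0,\sigma_x^2).\tag{2.3}$$
*In both cases the variances converge to the variance of the limit.*

The bias involves only $f$. Hence the expectations may be replaced by $f(x)$ under the same undersmoothing conditions as for independent data, and the usual confidence intervals are then valid at these points.

The next result describes the recursive estimator along a single stream.

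**Theorem 2.** *Assume (H1), (H2) with $\gamma<1$, (H3) and $\sum_k\alpha(k)<\infty$. For almost every $x$ with $f(x)>0$, there is a standard Brownian motion $W$ on an extension of the probability space such that*
$$S_n(x)=\kappa_xW(t_n)+o\big(\sqrt{t_n\log\log n}\big)\quad a.s.\tag{2.4}$$
*In particular, for each choice of sign,*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{nh_n^d}{2\log\log n}}\,\big(f_n^{HP}(x)-\mathbb Ef_n^{HP}(x)\big)=\sigma_x\quad a.s.\tag{2.5}$$

In Theorem 2 the null set may depend on the estimator. We now return to the set $E$ of Theorem 1, and denote $s$-dimensional Hausdorff measure by $\mathcal H^s$.

**Theorem 3.** *Assume (H4). If $0\le s\le d$ and $\sum_{k\ge1}k^{1-s/d}\alpha_1(k)<\infty$, then Theorem 1 holds with a set $E$ such that $\mathcal H^s(E)=0$.*

For $s=0$ the set $E$ is empty. This endpoint is the classical regime of [11] and [1]. For stationary sequences it contains Theorem 1 of [1], without the restriction $nh_n^{d(1+\theta)}\to\infty$. Our last result shows that the rate conditions of Theorems 1 and 2, and of Theorem 3 for $s>0$, cannot be weakened.

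**Theorem 4.** *Assume (H1) and (H2) with $\gamma<1$, and let $K$ be nonnegative and bounded away from zero near the origin. Let $f$ be a bounded density with $\inf_{[0,1)^d}f>0$, and let $(a_k)_{k\ge1}$ be positive and nonincreasing. In each case below there is a stationary sequence with marginal density $f$, with $\alpha(k)\le a_k$ for all $k\ge1$, and with the stated properties.*

*(i) Suppose $\sum_ka_k=\infty$. Then each pair $(X_0,X_k)$, $k\ge1$, has a density. For every $x\in[0,1)^d$, neither of the sequences in (2.2) and (2.3) is tight, and*
$$\limsup_{n\to\infty}\sqrt{\frac{nh_n^d}{\log\log n}}\,\big|f_n^{HP}(x)-\mathbb Ef_n^{HP}(x)\big|=\infty\quad a.s.$$

*(ii) Suppose $0<s\le d$, $\sum_kk^{1-s/d}a_k=\infty$ and $nh_n^{3d}\to\infty$. Then $\sup_{k\ge1}\|f_{0,k}\|_\infty<\infty$. The set of $x\in[0,1)^d$ at which neither of the sequences in (2.2) and (2.3) is tight has infinite $\mathcal H^s$ measure if $s<d$, and is the whole cube if $s=d$.*

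One may take $f$ Gaussian, so that (H4) holds in (ii). With $a_k=k^{-a}$, Theorems 3 and 4(ii) give the dimension $d(2-a)$ announced above. The condition $nh_n^{3d}\to\infty$ includes the standard choice $h_n=n^{-1/5}$ when $d=1$. We do not claim that this dimension is attained for each narrower bandwidth.

## 3 A family of examples

The processes in Theorem 4 are independent samples interrupted by rare episodes, during which the observations stay in a small cube. Dyadic cubes are half-open, and $|Q|$ denotes volume.

Let $f$ be as in Theorem 4 and put $\varepsilon_0=\min\{1/16,\inf_{[0,1)^d}f\}$. For each *generation* $g\ge1$, let $\mathcal Q_g$ be a finite family of disjoint dyadic subcubes of $[0,1)^d$. Cubes from different generations are regarded as distinct. Give each $Q\in\mathcal Q_g$ an integer *duration* $L_Q\ge4^g$, and set
$$p_Q=\varepsilon_0\,2^g|Q|/L_Q .$$
Summing over all generations,
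$$\sum_Qp_Q|Q|^{-1}\mathbf 1_Q\le\varepsilon_0,\qquad\sum_Qp_Q\le\varepsilon_0.\tag{3.1}$$

Independently for each $Q$ and each $u\in\mathbb Z$, a Poisson number of episodes of type $Q$, with mean $p_Q/L_Q$, starts at time $u$. Each of them covers the times $u,\dots,u+L_Q-1$. Fix an enumeration of the cubes. The label $\ell_i$ is the first cube having an episode that covers $i$, and $\ell_i=0$ if there is none. Then $\pi_Q:=\mathbb P(\ell_0=Q)\le p_Q$. By (3.1),
$$f_*=\Big(f-\sum_Q\pi_Q|Q|^{-1}\mathbf 1_Q\Big)\Big/\mathbb P(\ell_0=0)$$
is a density, and $f_*\le2f$.

Take independent marks $Y_{Q,i}$, uniform on $Q$, and $Y_{0,i}$, with density $f_*$, all independent of the episodes. Define $X_i=Y_{\ell_i,i}$. This sequence is stationary and has marginal density $f$.

**Proposition 1.** *For every $k\ge1$, the pair $(X_0,X_k)$ has a density, and*
$$f_{0,k}\le9\|f\|_\infty^2+\sum_Qp_Q|Q|^{-2}\mathbf 1_{Q\times Q},\qquad \alpha(k)\le\sum_{Q:\,L_Q>k}p_Q .$$

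## 4 Preliminary lemmas

We use Grothendieck's theorem in the following form [19, Section 2]. If a real bilinear form on $\mathbb R^I\times\mathbb R^J$, with $I,J$ finite, satisfies $|\Psi(u,v)|\le M\|u\|_\infty\|v\|_\infty$, then there are probability vectors $p,q$ such that, for all $u,v$,
$$|\Psi(u,v)|\le2M\Big(\sum_ip_iu_i^2\Big)^{1/2}\Big(\sum_jq_jv_j^2\Big)^{1/2}.$$
The factor $2$ is an upper bound for the real Grothendieck constant.

**Lemma 1.** *Let $\alpha=\alpha(\mathcal U,\mathcal V)$. There are a $\mathcal U$-measurable variable $b_{\mathcal U}$ and a $\mathcal V$-measurable variable $b_{\mathcal V}$, with values in $[0,4]$ and expectations at most $32\alpha$, such that*
$$|\mathrm{Cov}(U,V)|\le\mathbb E[b_{\mathcal U}U^2]^{1/2}\,\mathbb E[b_{\mathcal V}V^2]^{1/2}\quad\text{for all }U\in L^2(\mathcal U),\ V\in L^2(\mathcal V).$$

*Proof of Lemma 1.* Replacing $(U,V)$ by $(\lambda U,V/\lambda)$, it suffices to obtain
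$$2|\mathrm{Cov}(U,V)|\le\mathbb E[b_{\mathcal U}U^2]+\mathbb E[b_{\mathcal V}V^2].\tag{4.1}$$

Suppose first that the $\sigma$-algebras are finite. Since $|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$, Grothendieck's theorem on the atoms of positive probability gives (4.1) with nonnegative weights $b',b''$ of mean $8\alpha$. To make the weights bounded, let $A=\{b'>1\}$ and $B=\{b''>1\}$, and write
$$\mathrm{Cov}(U,V)=\mathrm{Cov}(U\mathbf 1_{A^c},V\mathbf 1_{B^c})+\mathrm{Cov}(U\mathbf 1_A,V)+\mathrm{Cov}(U\mathbf 1_{A^c},V\mathbf 1_B).$$
Use $b',b''$ for the first term. For the second, the Cauchy–Schwarz inequality gives
$$2|\mathrm{Cov}(U\mathbf 1_A,V)|\le2\mathbb E[\mathbf 1_AU^2]+\mathbb E\big[(\mathbb P(A|\mathcal V)+\mathbb P(A))V^2\big],$$
and the third is handled symmetrically. Hence (4.1) holds with
$$b_{\mathcal U}=b'\mathbf 1_{A^c}+2\cdot\mathbf 1_A+\mathbb P(B|\mathcal U)+\mathbb P(B)$$
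and the analogous $b_{\mathcal V}$. We have $b_{\mathcal U}\le4$ and $\mathbb Eb_{\mathcal U}\le2\mathbb Eb'+2\mathbb Eb''=32\alpha$.

In general, the pairs of weights with values in $[0,4]$ and means at most $32\alpha$ form a weakly compact subset of $L^2(\mathcal U)\times L^2(\mathcal V)$. For each pair of simple variables $(U,V)$, inequality (4.1) defines a weakly closed subset. By the finite case these subsets have the finite intersection property, so they have a common point. The inequality extends to $L^2$ by density. □

Apply Lemma 1 to $\mathcal U=\mathcal F_0$ and $\mathcal V=\sigma(X_k)$, and put
$$b_k(y)=\mathbb E[b_{\mathcal U}|X_0=y]+\mathbb E[b_{\mathcal V}|X_k=y],\qquad d\mu_k=b_k\,d\mu .$$
The measure $\mu_k$ has mass at most $64\alpha_1(k)$. It records where in space the dependence at lag $k$ is located.

For a given point $x$, write $K_h(y)=K((x-y)/h)$ and $Z_i(h)=K_h(X_i)-\mathbb EK_h(X_i)$. Let $\rho_k(h,h')$ be the supremum of $|\mathrm{Cov}(U,V)|$ over all $\mathcal F_0$-measurable $U$ with $|U|\le|Z_0(h)|$ and all $\sigma(X_k)$-measurable $V$ with $|V|\le|Z_k(h')|$. By (4.1), for real $c,c'$,
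$$2|cc'|\rho_k(h,h')\le c^2D_k(h)+c'^2D_k(h'),\qquad D_k(h):=\mathbb E[b_k(X_0)Z_0(h)^2].\tag{4.2}$$

The symbol $\lesssim$ denotes inequality up to a constant factor. Since $K^2$ has an integrable radially decreasing majorant,
$$h^{-d}\int K_h^2(y)g(y)\,dy\to g(x)\int K^2\qquad(h\to0)\tag{4.3}$$
at every Lebesgue point $x$ of an integrable function $g$ [25, Theorem I.1.25]. Moreover $|K_h(y)|\lesssim(h/r)^d$ when $\|y-x\|>r$, so
$$\mathbb E|K_h(X_0)|\le\mu(B(x,r))^{1/2}\|K_h(X_0)\|_2+C(h/r)^d\quad\text{for every }r>0.$$
Thus, at every Lebesgue point of $f$,
$$\mathbb E|K_h(X_0)|=o(h^{d/2}),\qquad h^{-d}\,\mathbb EZ_0(h)^2\to\kappa_x^2.\tag{4.4}$$

**Lemma 2.** *Let $0\le s\le d$ and $\sum_{k\ge1}k^{1-s/d}\alpha_1(k)<\infty$. There is a set $E_s$, not depending on $K$, with $\mathcal H^s(E_s)=0$, such that at every Lebesgue point $x\notin E_s$ of $f$,*
$$\lim_{m\to\infty}\ \sup_{0<h\le1}h^{-s}\sum_{k\ge m}k^{1-s/d}D_k(h)=0 .$$

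*Proof of Lemma 2.* The measures $\lambda_m=\sum_{k\ge m}k^{1-s/d}\mu_k$ decrease, and their masses tend to zero. Put
$$M_m(x)=\sup_{r>0}r^{-s}\lambda_m(B(x,r)),\qquad E_s=\{x:\lim_mM_m(x)>0\}.$$
If $s=0$, this set is empty. If $s>0$, each point of $\{\lim_m M_m>\varepsilon\}$ is, for every $m$, the centre of a ball with $r^s<\lambda_m(B(x,r))/\varepsilon$. By Vitali's covering lemma, this set is covered by balls of radii $5r_i$ with $\sum_ir_i^s\le\lambda_m(\mathbb R^d)/\varepsilon$. Letting $m\to\infty$ shows that $\mathcal H^s(E_s)=0$.

Decomposing into dyadic annuli gives
$$\int K_h^2\,d\lambda_m\lesssim\sum_{l\ge0}4^{-dl}\lambda_m(B(x,2^lh))\lesssim h^sM_m(x).$$
The sum in the statement is at most $2\int K_h^2d\lambda_m+2\lambda_m(\mathbb R^d)\,\mathbb EK_h^2(X_0)$. Since $\mathbb EK_h^2(X_0)\lesssim h^d\le h^s$ by (4.3), the result follows. □

In the next lemma, $(c_i,h_i)_{i\in I}$ is an arbitrary family of real coefficients and bandwidths, indexed by a finite set $I\subset\mathbb Z$. Put
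$$t=\sum_{i\in I}c_i^2h_i^d,\qquad\Gamma=\sum_{i,j\in I,\ j<i}|c_jc_i|\,\rho_{i-j}(h_j,h_i).$$

**Lemma 3.** *(i) Under the assumptions of Theorem 1, there is a null set $E$, not depending on $K$, such that every $x\notin E$ is a Lebesgue point of $f$ and satisfies $\Gamma=o(t)$ as $\max_ih_i\to0$, uniformly over all families.*

*(ii) Under the assumptions of Theorem 3, the same holds for $x\notin E_s$, uniformly over the families that satisfy, for a fixed $C_0\ge1$,*
$$h_i^{-d}\le C_0\big(h_j^{-d}+|i-j|\big)\qquad(i,j\in I).\tag{4.5}$$

*Proof of Lemma 3.* In both parts we use the elementary bound
$$\rho_k(h,h')\le\mathbb E|K_h(X_0)K_{h'}(X_k)|+7\,\mathbb E|K_h(X_0)|\,\mathbb E|K_{h'}(X_0)|.\tag{4.6}$$

(i) For $r\in\{1,1/2,1/3,\dots\}$, let $g_{k,r}(y)=f(y)\,\mathbb P(\|X_k-X_0\|\le2r\,|\,X_0=y)$. By (H3), $g_{k,r}\to0$ almost everywhere as $r\to0$. Let $E$ consist of $E_d$, the points where one of these limits fails, and the points that fail to be Lebesgue points of $f$ or of some $g_{k,r}$. Fix $x\notin E$.

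Either $\|X_k-X_0\|\le2r$, or one of $X_0,X_k$ is at distance more than $r$ from $x$. Therefore
$$\mathbb E|K_h(X_0)K_{h'}(X_k)|\le\Big(\int K_h^2g_{k,r}\Big)^{1/2}\|K_{h'}(X_0)\|_2+\frac{C}{r^d}\Big(h^d\,\mathbb E|K_{h'}(X_0)|+h'^d\,\mathbb E|K_h(X_0)|\Big).$$
By (4.3), (4.4) and (4.6),
$$\limsup_{h,h'\to0}\,(hh')^{-d/2}\rho_k(h,h')\le\big(g_{k,r}(x)f(x)\big)^{1/2}\int K^2 .$$
Letting $r\to0$ shows that this upper limit is zero. For fixed $m$, the lags $k<m$ therefore contribute $o(t)$ to $\Gamma$. By (4.2), the other lags contribute at most $\sum_ic_i^2\sum_{k\ge m}D_k(h_i)$. By Lemma 2 with $s=d$, this is an arbitrarily small multiple of $t$ when $m$ is large.

(ii) Now every point is a Lebesgue point, and $\mathbb E|K_h(X_0)|\lesssim h^d$ because $f$ is locally bounded. So (H4) and (4.6) give $\rho_k(h,h')\lesssim(hh')^d$, uniformly in $k$.

Fix $\varepsilon\in(0,1)$. An index $i$ belongs to at most $2\varepsilon h_i^{-d}$ pairs with $|i-j|\le\varepsilon\min(h_i^{-d},h_j^{-d})$. Each such pair contributes at most $C(c_i^2h_i^{2d}+c_j^2h_j^{2d})$, so together they contribute at most $C\varepsilon t$.

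For the other pairs, (4.5) gives $|i-j|\ge\varepsilon'\max(h_i^{-d},h_j^{-d})$ with $\varepsilon'=\varepsilon/(2C_0)$. By (4.2) and Lemma 2, they contribute at most
$$\sum_ic_i^2\sum_{k\ge\varepsilon'h_i^{-d}}D_k(h_i)\le\sum_ic_i^2\Big(\frac{h_i^d}{\varepsilon'}\Big)^{1-s/d}\sum_{k\ge\varepsilon'h_i^{-d}}k^{1-s/d}D_k(h_i)=o(t).\qquad\square$$

For Theorem 2 we need Gaussian approximations with summable errors. We return to the coefficients and bandwidths of the recursive estimator. At *level* $j$, put
$$n=2^j,\qquad v=h_n^d,\qquad m=m_j=\lceil\sqrt{nv}\,\rceil,\qquad\xi_i=\xi_i(x)=\frac{c_iZ_i(h_i)}{\sqrt{t_n}}\quad(n<i\le2n).$$
By (2.1) and regular variation, with nonrandom constants not depending on $x$,
$$|\xi_i(x)|\lesssim1/m,\qquad\int|\xi_i(x)|\,dx\lesssim v/m.\tag{4.7}$$

Given an integer $q\ge1$, a *sparse family* of level $j$ is a sequence of integer intervals $J_1<\dots<J_L$ in $(n,2n]$, of lengths at most $q^3m$, with at least $m$ indices between consecutive intervals. We associate with it
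$$\eta_l=\sum_{i\in J_l}\xi_i,\qquad R_l=\eta_1+\dots+\eta_l,\qquad R_0=0,\qquad\tau^2=\sum_{l=1}^L\mathbb E\eta_l^2 .$$
Below, $N$ is a standard normal variable with distribution function $\Phi$.

**Lemma 4.** *Under the assumptions of Theorem 2, fix $q$ and one sparse family for each large level $j$. For almost every $x$, there are numbers $\Delta_j\ge0$ with $\sum_j\Delta_j<\infty$ such that*
$$\mathbb P(\tau N\le y-1)-\Delta_j\le\mathbb P(R_L\le y)\le\mathbb P(\tau N\le y+1)+\Delta_j\qquad(y\in\mathbb R),\tag{4.8}$$
$$\mathbb P\big(\max_l|R_l|\ge y+2\big)\le4\,\mathbb P(\tau N\ge y)+\Delta_j\qquad(y\ge0).\tag{4.9}$$

*Proof of Lemma 4.* Constants may depend on $q$. From (4.7) and $nv\le m^2$,
$$|\eta_l|\lesssim1,\qquad\int|\eta_l|\,dx\lesssim v,\qquad Lv\lesssim m.$$

We use Lemma 1 as follows. Let $\mathcal U$ and $\mathcal V$ be a past and a future separated by lag $k$. Suppose that $U$ and $V$, which may depend on $x$, satisfy $U^2\le A(x)$ and $V^2\le B(x)$, where the jointly measurable random functions $A,B$ have integrals bounded by constants $A_0,B_0$. Then $|\mathrm{Cov}(U,V)|$ is bounded by $\mathbb E[b_{\mathcal U}A(x)]^{1/2}\mathbb E[b_{\mathcal V}B(x)]^{1/2}$. This majorant does not depend on the choice of $U$ and $V$, and its integral in $x$ is at most
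$$32\,\alpha(k)\sqrt{A_0B_0}.\tag{4.10}$$

*Step 1: Lindeberg's expansion.* Let $\varphi$ be the translate of a fixed smooth nondecreasing function such that $\varphi=0$ on $(-\infty,y]$ and $\varphi=1$ on $[y+1,\infty)$. Let $G_l$ be independent centred Gaussian variables with variances $\mathbb E\eta_l^2$, and put
$$\varphi_l(z)=\mathbb E\varphi(z+G_{l+1}+\dots+G_L),\qquad F_l=\varphi_l(R_l).$$
Let either $H_l=1$ for all $l$, or $H_l=\min\{1,(\max_{0\le r\le l}R_r-y-1)^+\}$. In both cases $H_0$ is constant and $|H_l-H_{l-1}|\le|\eta_l|$. Since $\varphi_{l-1}(z)=\mathbb E\varphi_l(z+G_l)$ and $\mathbb EG_l^4\le3\mathbb E\eta_l^4$, Taylor's formula gives
$$\big|\mathbb E[H_{l-1}(F_l-F_{l-1})]\big|\lesssim\sum_{p=1}^3\big|\mathrm{Cov}\big(H_{l-1}\varphi_l^{(p)}(R_{l-1}),\eta_l^p\big)\big|+|\mathbb E\eta_l^3|+\mathbb E\eta_l^4.\tag{4.11}$$

*Step 2: the covariances.* Fix $l$ and $p$. Put $U_r=H_r\varphi_l^{(p)}(R_r)$, with $U_r=U_0$ and $\eta_r=0$ for $r\le0$. Then
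$$U_{l-1}-U_0=\sum_{u\ge0}\big(U_{l-2^u}-U_{l-2^{u+1}}\big).$$
The $u$-th term is bounded both by a constant and by a multiple of $\sum_{l-2^{u+1}<r\le l-2^u}|\eta_r|$. Hence its *square* is also bounded by a multiple of this sum, whose integral is $\lesssim2^uv$. The term depends on observations at lag at least $2^um$ before $J_l$. Also $\eta_l^{2p}\lesssim|\eta_l|$. By (4.10), the sum over $l$ of the covariances in (4.11) has a majorant, not depending on $y$, whose integral is
$$\lesssim m\sum_{u\ge0}2^{u/2}\alpha(2^um).\tag{4.12}$$

*Step 3: the moments.* We use the largest gap method, as in [9]. For $p\in\{3,4\}$, expand $\mathbb E\eta_l^p$ over ordered tuples $i_1\le\dots\le i_p$ in $J_l$. Split each product $\xi_{i_1}\cdots\xi_{i_p}$ at a largest gap, of size $k\le q^3m$. By (4.7) and (4.10), the absolute covariance of the two factors has integral $\lesssim\alpha(k)vm^{-p}$. Over all $l$, there are $\lesssim n(k+1)^{p-2}$ tuples with largest gap $k$. These covariances therefore have total integral
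$$\lesssim m^{-1}\sum_{0\le k\le q^3m}(k+1)\alpha(k).\tag{4.13}$$
The product of the expectations of the two factors vanishes unless $p=4$ and the split is in the middle. For $x\notin E$, Lemma 3(i) and (4.4) bound the sum of these remaining terms by
$$C\sum_l\Big(\sum_{i,i'\in J_l}|\mathbb E\xi_i\xi_{i'}|\Big)^2\le C_xL(v/m)^2\le C_x'/m.\tag{4.14}$$

Since $m_{j+1}/m_j\to2^{(1-\gamma)/2}>1$ and $\alpha$ is nonincreasing, we have $\sum_j2^um_j\alpha(2^um_j)\lesssim\sum_k\alpha(k)$, uniformly in $u$. Thus (4.12) is summable in $j$. So are (4.13), by exchanging the sums, and (4.14). Consequently, for almost every $x$, there is a summable sequence $(\delta_j)$ such that
$$\sum_l\big|\mathbb E[H_{l-1}(F_l-F_{l-1})]\big|\le\delta_j$$
for all $y$ and both choices of $H$. The same bound holds when each $\eta_l$ is replaced by $-\eta_l$.

*Step 4: conclusion.* The choice $H=1$ gives $|\mathbb E\varphi(R_L)-\mathbb E\varphi(\tau N)|\le\delta_j$, and hence (4.8). For the second choice and $y\ge0$, we have $H_0=0$ and
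$$H_LF_L=\sum_lH_{l-1}(F_l-F_{l-1})+\sum_l(H_l-H_{l-1})F_l .$$
The sequence $H_l$ is nondecreasing. If $H_l>H_{l-1}$, then $R_l>y+1$, so $F_l\ge1/2$. Therefore
$$\tfrac12\,\mathbb P\big(\max_lR_l\ge y+2\big)\le\tfrac12\,\mathbb EH_L\le\mathbb E\varphi(R_L)+\delta_j\le\mathbb P(\tau N\ge y)+2\delta_j .$$
Treating both signs gives (4.9) with $\Delta_j=8\delta_j$. □

The last lemma concerns the processes of Section 3, under the assumptions of Theorem 4. Choose $\varepsilon_1>0$ such that $K((x-y)/h_i)\ge\varepsilon_1$ whenever $n<i\le2n$ and $x,y$ lie in a cube of side at most $\varepsilon_1h_n$. Say that a dyadic cube *fits* $n$ if its side lies in $(\varepsilon_1h_n/2,\varepsilon_1h_n]$. Every point lies in exactly one dyadic cube that fits $n$. Since $h_n\to0$ and $h_{n+1}/h_n\to1$, every sufficiently small dyadic cube fits some large $n$.

**Lemma 5.** *There are positive constants $\varepsilon_2,C_1,n_0$, depending only on $f$, $K$, $(h_n)$ and $(w_n)$, with the following property. Let $n\ge n_0$. Suppose that the cube $R$ which contains $x$ and fits $n$ is a union of cubes of $\mathcal Q_g$ with a common duration $L$. Let $T$ be one of*
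$$S_{2n}(x),\qquad S_{2n}(x)-S_n(x),\qquad c_n\sum_{i=1}^{2n}Z_i(h_{2n}).$$
*If $z\ge1$ and $z^2\le nh_n^d/(C_1L^2)$, then*
$$\mathbb P\big(|T|\ge\varepsilon_2z\sqrt{2^gt_n}\big)\ge e^{-z^2}/16 .$$

*Proof of Lemma 5.* Let $p=\varepsilon_02^g|R|/L\le1$ be the sum of $p_Q$ over the cubes of $\mathcal Q_g$ in $R$. For $C_1$ and $n_0$ large we have $L\le n/4$, so $M:=\lfloor n/L\rfloor-1\ge n/(2L)$. Episodes of these cubes that start in $(n,n+ML]$ end by time $2n$. Their expected number is
$$\lambda=Mp\gtrsim2^gnh_n^d/L^2 .$$
Take $C_1$ so large that $\lambda\ge1024z^2$.

Add independent extra episodes of the same types and starting times, with $z/\sqrt\lambda$ times the original intensities, and keep the marks. Let $X_i'$ be the new observations, and let $T'$ be computed from them with the original centring. The likelihood ratio of the new Poisson counts to the old ones has second moment $e^{z^2}$. So, for every $y$,
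$$\mathbb P(|T'|\ge y)\le e^{z^2/2}\,\mathbb P(|T|\ge y)^{1/2}.\tag{4.15}$$

Let $J$ be the set of times covered by extra episodes. Divide $(n,n+ML]$ into $M$ windows of length $L$. The number of windows containing an extra start is binomial, with mean
$$M(1-e^{-pz/\sqrt\lambda})\ge z\sqrt\lambda/2\ge16 .$$
By Chebyshev's inequality, it is at least half its mean with probability at least $3/4$. Episodes starting in distinct windows of equal parity are disjoint. Hence $|J|\ge Lz\sqrt\lambda/8$ with probability at least $3/4$.

If $i\notin J$, then $X_i'=X_i$. If $i\in J$ and $\ell_i=0$, then $X_i'\in R$. For the first two choices of $T$, it follows that
$$T'-T\ge\sum_{i\in J}c_i(\varepsilon_1-\zeta_i),\qquad\zeta_i=\varepsilon_1\mathbf 1_{\{\ell_i\ne0\}}+K_{h_i}(X_i).$$
For the third choice, replace $(c_i,h_i)$ by $(c_n,h_{2n})$. The $\zeta_i$ are nonnegative and independent of $J$, and $\mathbb E\zeta_i\le\varepsilon_1/16+Ch_n^d\le\varepsilon_1/8$ for $n\ge n_0$. By Markov's inequality given $J$, we have $T'-T\ge\frac12\varepsilon_1\sum_{i\in J}c_i$ with probability at least $3/4$.

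By (2.1), $c_nL\sqrt\lambda\gtrsim\sqrt{2^gt_n}$. So, for a suitable $\varepsilon_2$ and $y=\varepsilon_2z\sqrt{2^gt_n}$, we have $T'-T\ge2y$ with probability at least $1/2$. Together with (4.15), this gives
$$\tfrac12\le\mathbb P(|T|\ge y)+\mathbb P(|T'|\ge y)\le2e^{z^2/2}\,\mathbb P(|T|\ge y)^{1/2}.\qquad\square$$

## 5 Proofs of the main results

*Proof of Theorems 1 and 3.* Let $x$ be outside the exceptional set of Lemma 3, with $f(x)>0$. For $f_n^{PR}$, use the family indexed by $I=\{1,\dots,n\}$ with all coefficients equal to $1$ and all bandwidths equal to $h_n$. It satisfies (4.5).

For $f_n^{HP}$, (2.1) gives $t_n\to\infty$ and $c_n^2/t_n\to0$, and hence $\max_{i\le n}c_i^2/t_n\to0$. Choose integers $r_n\to\infty$ so slowly that $\sum_{i\le r_n}c_i=o(\sqrt{t_n})$ and $t_{r_n}=o(t_n)$. The first $r_n$ terms of $S_n(x)/\sqrt{t_n}$ are then uniformly negligible, and we use the family $(c_i,h_i)$ on $I=(r_n,n]$. It satisfies (4.5). Indeed, if $i/2\le j\le2i$, then $h_i^{-d}\lesssim h_j^{-d}$, and otherwise $|i-j|\ge i/2\gtrsim h_i^{-d}$.

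In either case, put $\xi_i=c_iZ_i(h_i)/\sqrt t$ and $\delta=\max_{i\in I}\|\xi_i\|_\infty$. By (4.4) and Lemma 3,
$$\delta\to0,\qquad\sum_{i\in I}\mathbb E\xi_i^2\to\kappa_x^2,\qquad\Gamma/t\to0 .$$
In particular, $\mathrm{Var}(\sum_i\xi_i)\to\kappa_x^2$.

We apply Lindeberg's method with telescoped covariances, as in [21] and [1]. Let $\varphi$ be smooth with compact support, and let $G_i$ be independent centred Gaussian variables with variances $\mathbb E\xi_i^2$. With all indices in $I$, put $R_i=\sum_{j\le i}\xi_j$ and $\varphi_i(z)=\mathbb E\varphi(z+\sum_{j>i}G_j)$. Taylor's formula gives
$$\mathbb E\varphi(R_n)-\mathbb E\varphi\Big(\sum_iG_i\Big)=\sum_i\sum_{p=1}^2\frac1{p!}\,\mathrm{Cov}\big(\varphi_i^{(p)}(R_{i-1}),\xi_i^p\big)+O\Big(\delta\sum_i\mathbb E\xi_i^2\Big).$$
Up to a constant, $\varphi_i^{(p)}(R_{i-1})$ is the sum over $j<i$ of the increments $\varphi_i^{(p)}(R_j)-\varphi_i^{(p)}(R_{j-1})$. Each increment depends on the observations up to time $j$ and is bounded by $C|\xi_j|$. Also $|\xi_i^p|\le|\xi_i|$ once $\delta\le1$. The double sum is therefore $O(\Gamma/t)$.

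Thus $R_n$ converges in law to $\mathcal N(0,\kappa_x^2)$. This gives (2.2) and, by (2.1), also (2.3). □

*Proof of Theorem 2.* We use the notation of Lemma 4.

*Step 1: blocking.* Given $q$, divide $(2^j,2^{j+1}]$ into $q$ consecutive *pieces* whose lengths differ by at most one. Cut each piece $I$ alternately into short intervals of length $m_j$ and long intervals of length $q^3m_j$. Start with a short interval, and allow the last interval to be incomplete. The long intervals form a sparse family, with total sum $T_I$ and parameter $\tau_I$. The short intervals form another, with parameter $\tau_I'$. Put
$$\sigma_I^2=\kappa_x^2\,t_{2^j}^{-1}\sum_{i\in I}c_i^2h_i^d .$$

Fix $x\notin E$ with $f(x)>0$ at which Lemma 4 holds for every $q$ and for each of the $2q$ resulting sequences of families. Let $\Delta_{j,q}$ be the sum of the $2q$ errors at level $j$.

For fixed $q$, Lemma 3(i) and (4.4) give $\tau_I^2+\tau_I'^2\sim\sigma_I^2$ as $j\to\infty$. For large $j$, the short intervals of a piece have total length at most $C2^jq^{-4}$. The same two results therefore show that, for large $j$, both parameters are positive and
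$$\sigma_I+\tau_I\le Cq^{-1/2},\qquad\tau_I'+|\sigma_I-\tau_I|\le Cq^{-2},\qquad\mathbb ET_I^2\le C,\tag{5.1}$$
where $C$ does not depend on $q$. Now let $q=q_j\to\infty$ so slowly that (5.1) holds for all large $j$, that $q_j^4=o(\sqrt{\log j})$, and that $\sum_j\Delta_{j,q_j}<\infty$. Discard finitely many levels and order the remaining pieces in time.

*Step 2: coupling.* We use the conditional quantile transformation, as in [20]. Let $F_I$ be the distribution function of $T_I$, and let $\tilde F_I$ be its conditional distribution function given the earlier variables $T_{I'}$. On an extension of the probability space there are independent uniform variables $U_I$, each independent of the earlier $T_{I'}$, such that $T_I=\tilde F_I^{-1}(U_I)$. Put
$$T_I^*=F_I^{-1}(U_I),\qquad N_I=\Phi^{-1}(U_I).$$
Each piece starts with a short interval, so
$$\mathbb E|T_I-T_I^*|=\int\mathbb E|\tilde F_I(y)-F_I(y)|\,dy\le2\int\min\{\alpha(m_j),Cy^{-2}\}\,dy\lesssim\sqrt{\alpha(m_j)}\lesssim m_j^{-1/2}.$$
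These bounds are summable over all pieces.

For every real $z$, both $\Phi(z+1)-\Phi(z)$ and $\Phi(z)-\Phi(z-1)$ are at least $\Phi(-|z|)/3$. Let $\Delta$ be the error in (4.8) for $T_I$. It follows that $|T_I^*-\tau_IN_I|\le1+\tau_I$ whenever $\Phi(-|N_I|)>3\Delta$. This condition fails with probability at most $6\Delta$. By the Borel–Cantelli lemma, almost surely $|T_I-\tau_IN_I|\le C$ for all but finitely many pieces.

*Step 3: summing the errors.* Apply (4.9) with $y=2\tau\sqrt{\log j}$ to each family. Since $\sum_jq_jj^{-2}<\infty$, almost surely, for large $j$, the partial sums $R_l$ of every family of level $j$ are bounded by $2\tau\sqrt{\log j}+2$. Likewise $|N_I|\le2\sqrt{\log j}$. With (5.1) and (4.7), we obtain
$$\Big|\sum_{i\in I}\xi_i-\sigma_IN_I\Big|\lesssim q_j^{-2}\sqrt{\log j}+1,\qquad\max_{k\in I}\Big|\sum_{i\in I,\,i\le k}\xi_i\Big|\lesssim q_j^{-1/2}\sqrt{\log j}+q_j^3 .$$

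Using independent Brownian bridges, construct a Brownian motion $W$ such that $W(t_{k'})-W(t_k)=\sqrt{t_{k'}-t_k}\,N_I$ for each piece $I=(k,k']$. By the reflection principle and the Borel–Cantelli lemma, the oscillation of $W$ on $[t_k,t_{k'}]$ is eventually $\lesssim(t_{2^j}q_j^{-1}\log j)^{1/2}$. There are $q_j$ pieces at level $j$, so almost surely
$$\max_{2^j<k\le2^{j+1}}\big|S_k(x)-S_{2^j}(x)-\kappa_x\big(W(t_k)-W(t_{2^j})\big)\big|=o\big(\sqrt{t_{2^j}\log j}\big).$$
Since $t_{2^{j+1}}/t_{2^j}\to2^{1+\gamma-2\nu}>1$, summing over the levels gives (2.4).

Finally, $t_{n+1}/t_n\to1$ and $\log\log t_n\sim\log\log n$. So (2.5) follows from (2.4), (2.1) and the law of the iterated logarithm for $W$. □

*Proof of Proposition 1.* Given the labels, $X_0$ and $X_k$ are independent and have densities. Episodes of different types are independent, so $\mathbb P(\ell_0=Q,\ell_k=Q')\le p_Qp_{Q'}$ for $Q\ne Q'$. Also $\mathbb P(\ell_0=\ell_k=Q)\le p_Q$. By (3.1), all the pairs of labels other than those of the form $(Q,Q)$ contribute at most $(\|f_*\|_\infty+\varepsilon_0)^2\le9\|f\|_\infty^2$ to $f_{0,k}$. This proves the first bound.

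For the second, recompute $(X_i)_{i\ge k}$ after deleting all episodes that start at or before time $0$. The result is independent of $\mathcal F_0$. It differs from the original only if some episode covers both $0$ and $k$. This event has probability at most $\sum_{L_Q>k}p_Q$, which therefore bounds $\alpha(k)$. □

*Proof of Theorem 4.* In case (i), put $s=d$. Let $\theta=s/d$ and $D=2^d$. By Cauchy condensation, replacing $a_k$ by $\min\{a_k,k^{\theta-2}\}$ preserves the divergence of $\sum_kk^{1-\theta}a_k$. So we may assume that $a_k\le1/k$.

*Step 1: choice of the cubes.* Fix a generation $g$ and put
$$N_j=\big\lfloor D^{2j}\big(a_{4^gD^j}-a_{4^gD^{j+1}}\big)\big\rfloor .$$
By condensation, $\sum_jD^{j(2-\theta)}a_{4^gD^j}=\infty$. Write each $a_{4^gD^j}$ as the sum of the subsequent differences and exchange the sums. Since the integer parts cost at most $\sum_jD^{-j\theta}<\infty$, we obtain
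$$\sum_jN_jD^{-j\theta}=\infty.\tag{5.2}$$

Let $j^*=j$ if $s=d$, and $j^*=\lceil j\theta\rceil+d+2$ if $s<d$. Choose $j_g\ge g$ such that $j^*\le j$ for all $j\ge j_g$. For $j=j_g,j_g+1,\dots$ in turn, place $N_j$ dyadic *tiles* of side $2^{-j^*}$, one at a time, in the uncovered part of $[0,1)^d$. That part is always a union of dyadic cubes of the current size. By (5.2), the unit cube is exactly tiled after finitely many steps, and we then stop.

In each tile of index $j$, choose one dyadic cube $Q$ of side $2^{-j}$ and set $L_Q=4^gD^j$. These cubes form $\mathcal Q_g$. They satisfy $p_Q=\varepsilon_02^{-g}|Q|^2$, and
$$\sum_{Q\in\mathcal Q_g,\ L_Q>k}p_Q\le2^{-g}\sum_{j:\,4^gD^j>k}N_jD^{-2j}\le2^{-g}a_k.\tag{5.3}$$
Proposition 1 gives $\alpha(k)\le a_k$ and $f_{0,k}\le9\|f\|_\infty^2+1$.

*Step 2: proof of (ii).* If $Q\in\mathcal Q_g$ fits $n$, then $nh_n^d/L_Q^2\gtrsim16^{-g}nh_n^{3d}$. Since $nh_n^{3d}\to\infty$, we may take $j_g$ so large that Lemma 5 applies to every $Q\in\mathcal Q_g$, with $R=Q$, $z=1$ and some $n$. By (2.1), neither sequence in (2.2) and (2.3) is then tight at any point that lies in cubes of infinitely many generations. If $s=d$, every point of $[0,1)^d$ does.

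If $s<d$, we use the mass transference principle of Beresnevich and Velani [3, Theorem 2]. It states that if $r_i\to0$ and $\limsup_iB(x_i,r_i^{s/d})$ has full Lebesgue measure in $\mathbb R^d$, then $\limsup_iB(x_i,r_i)$ has infinite $\mathcal H^s$ measure in every ball.

For $Q$ of side $2^{-j}$, let $B_Q\subset Q$ be the concentric ball of radius $r=2^{-j-2}$. Since $r^\theta>\sqrt d\,2^{-j^*}$, the concentric ball of radius $r^\theta$ contains the tile of $Q$. The enlarged balls of each generation therefore cover $[0,1)^d$. Apply the principle to the balls $B_Q+y$, where $g\ge1$, $Q\in\mathcal Q_g$, $y\in\mathbb Z^d$ and $\|y\|\le g$. Restricting to a ball inside $(0,1)^d$ proves (ii).

*Step 3: proof of (i).* Here the cubes of Step 1 are the tiles themselves. Choose finite integer intervals $\Lambda_1<\Lambda_2<\cdots$ with $\sum_{u\in\Lambda_g}1/u\ge1$. Take them so far out that, for $u\in\Lambda_g$ and $n=4^u$:

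- $n\ge n_0$, and the cubes that fit $n$ are smaller than all tiles of generation $g$;
- $1\le\log u\le nh_n^d/(C_1L^2)$ for every duration $L$ of generation $g$.

The second condition can be met because $\gamma<1$.

Now subdivide each tile of generation $g$ into dyadic cubes smaller than all those that fit some $4^u$ with $u\in\Lambda_g$. Give each small cube the duration of its tile, and let the small cubes form the new family $\mathcal Q_g$. The sum of the $p_Q$ over a tile is unchanged, so (5.3) still holds. By Proposition 1, $\alpha(k)\le a_k$ and the joint densities exist.

Lemma 5 now applies at every $x\in[0,1)^d$, for every $n=4^u$ with $u\in\Lambda_g$. Taking $z=1$ shows that neither sequence is tight. Taking $z^2=\log u$ shows that the events
$$A_u=\Big\{|S_{2n}(x)-S_n(x)|\ge\varepsilon_2\sqrt{2^gt_n\log u}\Big\}$$
satisfy $\mathbb P(A_u)\ge1/(16u)$, so $\sum_u\mathbb P(A_u)=\infty$. The event $A_u$ is separated from the earlier ones by a lag of at least $4^u/2$. With $u$ ranging over $\bigcup_g\Lambda_g$, it follows that
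$$\mathbb P\Big(\bigcap_{u\ge u_0}A_u^c\Big)\le\prod_{u\ge u_0}\big(1-\mathbb P(A_u)\big)+\sum_{u\ge u_0}\alpha(4^u/2)\le\sum_{u\ge u_0}2\cdot4^{-u}.$$
The right side tends to zero as $u_0\to\infty$. Hence almost surely infinitely many $A_u$ occur, and they belong to arbitrarily large generations. Therefore
$$\limsup_{n\to\infty}\frac{|S_n(x)|}{\sqrt{t_n\log\log n}}=\infty\quad a.s.,$$
which is the last assertion of (i), by (2.1). □
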